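# The Sample Size Needed to Score Mixed Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## 1) Introduction

Mixed ancestral graphs (MAGs, now usually called maximal ancestral graphs) were designed to represent latent variables and selection without the irregular asymptotics of latent variable models. Richardson and Spirtes (1999) proved that every linear MAG model is a curved exponential family. On that basis they compared nested models by a χ² test, and ranked models by the BIC score. Both procedures are justified as the sample size n tends to infinity with the distribution held fixed (see Haughton 1988 for BIC). That justification does not say how large n has to be.

In this paper we determine how large n has to be in the worst case, up to constants in the exponent. Suppose that there are p variables, that the covariance matrix has condition number at most κ, and that the smaller of two nested models is true. The sample sizes needed are as follows.

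| | for the χ² test to keep its level | for BIC to prefer the smaller model |
|---|---|---|
| DAGs, undirected graphs, bidirected graphs | $(p\kappa)^{O(1)}$ | $(p\kappa)^{O(1)}$ |
| MAGs | $\kappa^{\Theta(p)}$ | $\exp\Theta\big(p\min\{p,\sqrt{\ln\kappa}\}\big)$ |

Both entries in the second row come from one law. For n between a fixed power of p and $\kappa^{\Theta(p)}$, the reduction in deviance that a *single superfluous edge* can produce is of exact order
$$p^2\min\{1,\ \ln\kappa/\ln n\},$$
although the edge has only one degree of freedom.

The usual assumptions of high-dimensional statistics do not remove the problem. We give MAGs of bounded degree, with bounded condition number and with every edge parameter bounded away from zero, for which BIC accepts a superfluous edge until n is exponential in p. We also give a correction to the BIC penalty that is of the smallest possible order.

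The closest earlier results are these. For decomposable undirected graphs, Foygel and Drton (2010) show that an extra penalty of order ln p per edge suffices at polynomial sample sizes. For classical multivariate tests, He *et al.* (2021) find polynomial thresholds for the χ² approximation. Evans (2020) shows that distinct MAG models can be tangent to high order, which reduces the power to distinguish them. Our results concern false rejection instead.

We also draw on two known ideas. Singularities (Drton 2009) and high curvature (Andrews and Mikusheva 2016) can invalidate the χ² approximation. Imposing a marginal and a conditional independence together is a standard way to create a singularity (Drton and Sullivant 2007). Our construction hides a singularity of this kind inside a smooth, well conditioned MAG model. Ill-conditioning of a different kind, in the recovery of causal parameters, is studied by Schulman and Srivastava (2016) and Sankararaman *et al.* (2019). In our bounded-degree examples that recovery is stable.

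We begin by recalling the parameterization and expressing the deviance as a squared distance. We then prove the upper bound, describe a general construction of MAGs with hidden constraints, and apply it in two examples. The last section draws the consequences for testing and scoring.

## 2) MAGs and Their Parameters

Consider graphs with edges →, ↔ and —, and at most one edge between any two vertices. A **u-vertex** is an endpoint of an undirected edge. A graph is **ancestral** if no edge has an arrowhead at an ancestor of its other endpoint, or at a u-vertex. An **inducing path** is a path on which every interior vertex is a collider and an ancestor of an endpoint. An ancestral graph is a **MAG** if no inducing path joins two non-adjacent vertices (Richardson and Spirtes 2002, Section 4).

We identify vertices with centered normal variables. The **model** $N(G)$ is the set of matrices
$$\Sigma=A^{-1}\Omega A^{-T},\qquad A=I-B.$$
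Here $B_{vw}=0$ unless $w\to v$, and Ω is positive definite with two diagonal blocks. The inverse of the block for the u-vertices vanishes at non-adjacent pairs. The other block is the covariance matrix of the error terms, and vanishes at pairs not joined by ↔.

We use the following facts from Richardson and Spirtes (1999; 2002, Section 8). Row v of B consists of the coefficients of the regression of v on its parents. The model is a smooth manifold, and its dimension, dim G, is p plus the number of edges.

Let S be the sample covariance matrix of n independent observations from Σ. Put
$$F(\Gamma)=\ln|\Gamma|+\operatorname{tr}(S\Gamma^{-1})-\ln|S|-p,$$
$$\operatorname{Dev}(G)=n\inf_{\Gamma\in N(G)}F(\Gamma),\qquad \operatorname{BIC}(G)=\operatorname{Dev}(G)+\dim G\cdot\ln n .$$
We call $(G,G')$ a **true nested pair** if $\Sigma\in N(G)\subset N(G')$ and $\nu=\dim G'-\dim G\ge1$. Its likelihood ratio statistic is
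$$\operatorname{LR}=\operatorname{Dev}(G)-\operatorname{Dev}(G').$$
BIC prefers G exactly when $\operatorname{LR}<\nu\ln n$.

Throughout, $\kappa\ge2$ bounds the ratio of the extreme eigenvalues of Σ, and n exceeds a large absolute constant. Multiplying Σ by a scalar does not affect LR. We use three conventions.

- K is an absolute constant, which may change from line to line. The notation $|\cdot|$ for a vector or a rectangular array means its Euclidean norm.
- M is a large absolute constant. When $n\ge(p\kappa)^M$, we write $O^*(y)$ for a quantity of norm at most $n^{j/M}y$, where j is an absolute constant not depending on M. Thus $O^*$ hides fixed powers of p and κ. We take M so large that every term $O^*(n^{-1/5})$ below tends to zero.
- $o(1)$ tends to zero as $n\to\infty$, uniformly in all other quantities allowed by the hypotheses.

## 3) The Deviance as a Squared Distance

Give the symmetric matrices the Fisher norm
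$$\|H\|^2=\tfrac12\operatorname{tr}(\Sigma^{-1}H\Sigma^{-1}H),$$
and put $Z=\sqrt n(S-\Sigma)$ and $R=n^{2/M}$. Assume $n\ge p^M$.

When $p^3/n\to0$, the total variation distance between Z and a standard normal vector of this Euclidean space tends to zero (Jiang and Li 2015; Bubeck *et al.* 2016, Theorem 4). At a cost of $o(1)$ in probability we may therefore treat Z as standard normal. At a further cost of $o(1)$ we may assume $\|Z\|\le R$, since $E\|Z\|^2\le p^2$.

Say that Γ is **near** if $\|\Gamma-\Sigma\|\le 2R/\sqrt n$.

**Lemma 1:** If $\|Z\|\le R$ and $\Sigma\in N(G)$, then
$$\operatorname{Dev}(G)=\inf_{\Gamma\in N(G)}\|Z-\sqrt n(\Gamma-\Sigma)\|^2+o(1),$$
and the infimum may be restricted to near Γ.

Proof. Both sides are invariant under a linear change of variables, applied also to the model, so take $\Sigma=I$. We have $F(\Gamma)=\sum_i(\lambda_i-1-\ln\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Gamma^{-1}S$. If $\|\Gamma-I\|\le KR/\sqrt n$, Taylor expansion gives
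$$nF(\Gamma)=\|Z-\sqrt n(\Gamma-I)\|^2+O(R^3/\sqrt n).$$
If $F(\Gamma)\le F(I)=O(R^2/n)$, then $\sum_i(\lambda_i-1)^2=O(R^2/n)$, so Γ lies in such a ball. Finally, a Γ that is not near gives a larger squared distance than Σ does. ∴

## 4) An Upper Bound for All MAGs

In this section we scale Σ so that its eigenvalues lie in $[1,\kappa]$. For $\Sigma\in N(G)$, let $r(G)$ be the number of singular values of $A=I-B$ that are smaller than $n^{-1/10}$.

**Lemma 2:** $r(G)\le 5p\ln(e\kappa)/\ln n$.

Proof. Each row of A defines a regression residual, whose variance is at most κ. Since $\Sigma\succeq I$, the row has squared length at most κ. Hence the singular values satisfy $\sum\sigma_i^2\le p\kappa$. Because $\sigma_i^2\le\kappa\exp(\sigma_i^2/\kappa)$, the product of any subset of the $\sigma_i^2$ is at most $(e\kappa)^p$. Since G has no directed cycle, $\det A=1$. Therefore $1\le n^{-r(G)/5}(e\kappa)^p$. ∴

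Let $\mathcal T(G)$ be the tangent space of $N(G)$ at Σ.

**Lemma 3:** Suppose that $n\ge(p\kappa)^M$. There are non-random subspaces $\mathcal T^-(G)\subseteq\mathcal T(G)\subseteq\mathcal T^+(G)$ with
$$\dim\mathcal T^-(G)\ge\dim G-2p\,r(G),\qquad \dim\mathcal T^+(G)\le\dim G+p\,r(G),$$
such that, whenever $\|Z\|\le R$,
$$\operatorname{dist}^2(Z,\mathcal T^+(G))-o(1)\le\operatorname{Dev}(G)\le\operatorname{dist}^2(Z,\mathcal T^-(G))+o(1).$$

Proof. Let the subscript 0 denote the u-vertices. For $\Gamma\in N(G)$ with parameters $(B+\Delta,\Omega')$, let W be $\Omega'-\Omega$ with its 00 block replaced by $\Sigma_{00}-\Sigma_{00}\Gamma_{00}^{-1}\Sigma_{00}$. The restrictions imposed by G are linear in $(\Delta,W)$, so these pairs fill an open subset of a linear space $\mathcal P$. We have
$$(A-\Delta)\Gamma(A-\Delta)^T=\Omega+W+W^\sharp, \tag{1}$$
where $W^\sharp$ is $W_{00}(\Sigma_{00}-W_{00})^{-1}W_{00}$ padded with zeroes.

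The pair $(\Delta,W)$ is computed from Γ by inverting principal submatrices and multiplying. Its derivative with respect to Γ is therefore $O^*(1)$ on the near matrices. By (1), the derivative of the inverse map at zero is
$$\tau(\Delta,W)=A^{-1}WA^{-T}+A^{-1}\Delta\Sigma+\Sigma\Delta^TA^{-T},$$
and $\mathcal T(G)=\tau(\mathcal P)$. Using the singular value decomposition, write $A^{-1}=A_1+A_2$, where $A_1$ has operator norm at most $n^{1/10}$ and $A_2$ has rank $r(G)$.

First let $\mathcal T^+(G)$ be spanned by $\mathcal T(G)$ and the matrices $vw^T+wv^T$ with v in the column space of $A_2$. If $\Gamma\in N(G)$ is near, then $(\Delta,W)=O^*(n^{-1/2})$. Expanding (1) gives
$$\Gamma-\Sigma=\tau(\Delta,W)+A^{-1}JA^{-T}$$
for a symmetric $J=O^*(1/n)$. Modulo $\mathcal T^+(G)$, the right side equals $A_1JA_1^T=O^*(n^{-4/5})$. Lemma 1 now gives the lower bound.

Next let
$$\mathcal T^-(G)=\{\tau(\Delta,W):(\Delta,W)\in\mathcal P,\ A_2\Delta=0,\ A_2W=0\}.$$
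This imposes at most $2p\,r(G)$ linear conditions. Write the projection of Z on this space as $\sqrt n\,\tau(\Delta,W)$. By the bound on the derivative, $(\Delta,W)=O^*(n^{-1/2})$. Since W is block diagonal, the columns of $W^\sharp$ are combinations of those of W, so $A_2W^\sharp=0$. Hence
$$A^{-1}\Delta=O^*(n^{-2/5}),\quad A^{-1}WA^{-T}=O^*(n^{-3/10}),\quad A^{-1}W^\sharp A^{-T}=O^*(n^{-4/5}).$$
The solution of (1) is
$$\Gamma=(I-A^{-1}\Delta)^{-1}\big(\Sigma+A^{-1}(W+W^\sharp)A^{-T}\big)(I-A^{-1}\Delta)^{-T}.$$
It is positive definite, so it belongs to $N(G)$, and it equals $\Sigma+\tau(\Delta,W)+O^*(n^{-7/10})$. Lemma 1 gives the upper bound. ∴

**Theorem 1:** Let $(G,G')$ be a true nested pair, let $n\ge(p\kappa)^M$, and put $r=\max\{r(G),r(G')\}$. There is a coupling under which, with probability $1-o(1)$,
$$\operatorname{LR}\le\chi^2_{\nu+3pr}+o(1).$$
If $r=0$, then $\operatorname{LR}=\chi^2_\nu+o(1)$ with probability $1-o(1)$.

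Proof. We have $\mathcal T^-(G)\subseteq\mathcal T(G)\subseteq\mathcal T(G')\subseteq\mathcal T^+(G')$. By Lemma 3, LR is at most $o(1)$ plus the squared length of the projection of Z on the orthogonal complement of $\mathcal T^-(G)$ in $\mathcal T^+(G')$. This complement has dimension at most $\nu+3pr$. If $r=0$, the two bounds of Lemma 3 coincide for each graph. ∴

For undirected and bidirected graphs, $A=I$. For a DAG, Ω is diagonal with entries at least 1, so $\kappa AA^T\succeq A\Sigma A^T\succeq I$. In these cases $r=0$, which gives the first row of the table in Section 1.

## 5) A Criterion for Large Deviance

The next lemma says that LR is large if G holds many coordinates almost fixed while G′ allows them to move.

**Lemma 4:** Let $(G,G')$ be a true nested pair and let $n\ge(p\kappa)^M$. Let π be a linear map from the symmetric matrices to $\mathbb R^{q\times k}$, with a right inverse D, both of norm at most K. Suppose that every near $\Gamma\in N(G)$ has the following properties.

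(i) $\pi(\Gamma-\Sigma)=O^*(1/n)$.

(ii) If all rows of $z\in\mathbb R^{q\times k}$ have the same length ρ, with $1/R\le\rho\sqrt n\le R$, then $N(G')$ contains a matrix $\Gamma+Dz+O^*(1/n)$.

Then $\operatorname{LR}\ge qk/(20K^4)$ with probability at least $1-e^{-qk/8}-o(1)$.

Proof. Write $Z=Z_0+Z_1$, with $Z_0\in\ker\pi$ and $Z_1\perp\ker\pi$. Let $\mathcal H$ be the set of matrices $\sqrt n(\Gamma-\Sigma)$ for near $\Gamma\in N(G)$. By (i), each $H\in\mathcal H$ is within $\|D\pi H\|=O^*(n^{-1/2})$ of $\ker\pi$. Thus
$$\|Z-H\|^2=\|Z_0-H\|^2+\|Z_1\|^2+o(1).$$
Let $\hat H$ minimize $\|Z_0-H\|$ over a fixed finite $1/n$-net of $\mathcal H$. Then $\hat H$ depends only on $Z_0$, and $\operatorname{Dev}(G)=\|Z-\hat H\|^2+o(1)$.

Put $Y=D^*(Z-\hat H)$, where $D^*$ is the adjoint. By (ii) and Lemma 1, for every z allowed in (ii),
$$\operatorname{LR}\ge2\sqrt n\langle Y,z\rangle-K^2n|z|^2-o(1). \tag{2}$$

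Given $Z_0$, the array Y is normal. For fixed z, the conditional variance of $\langle Y,z\rangle$ is $\operatorname{dist}^2(Dz,\ker\pi)\ge|z|^2/K^2$. So Y is distributed as $\zeta/K$ plus an independent term, where ζ is standard normal. Translating a centered normal vector cannot increase the probability of a symmetric convex set (Anderson 1955). Therefore, summing over rows,
$$\Pr\Big(\sum_l|Y_l|\le\frac{q\sqrt k}{4K}\Big)\le\Pr\Big(\sum_l|\zeta_l|\le\frac{q\sqrt k}{4}\Big)\le e^{-qk/8}.$$
The last step is Gaussian concentration, since $\sum_l|\zeta_l|$ is $\sqrt q$-Lipschitz and has mean at least $3q\sqrt k/4$.

Outside this event, take $z_l=\rho Y_l/|Y_l|$ with $\rho\sqrt n=\sqrt k/(4K^3)$. Then (2) gives $\operatorname{LR}\ge qk/(16K^4)-o(1)$. ∴

## 6) MAGs with Hidden Constraints

We will attach directed chains to a bidirected graph. The coefficients along a chain exceed 1, but correlated side inputs keep its variances bounded. Any covariance that these inputs are not allowed to cancel is multiplied exponentially along the chain. It must therefore be almost zero at the start.

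### a) The Graphs

A **base** consists of a bidirected graph on a set V, a partition of V into **layers** $V_1,\dots,V_{L-1}$, a set $C\subset V$, pairs $(U_j,P_j)$ of subsets of $V\setminus C$, and a vertex $u^*\in U_1\cap V_1$. We require that an edge between different layers join consecutive layers, have no endpoint in C, and have at most one endpoint in each $U_j$.

For each j we attach two **chains**. The **plain** chain has $(U,P)=(U_j,P_j)$. The **augmented** chain has $(U,P)=(U_j\cup C,P_j\cup C)$. In either case, vertices of U in different layers are non-adjacent.

Each chain has new vertices $x_t,s_t$ for the **stages** $t=1,\dots,L+T$. The graph G has the edges of the base and the following edges.

1. $s_t\to x_t$ and, for $t\ge2$, $x_{t-1}\to x_t$ and $x_{t-1}\leftrightarrow s_t$.
2. $w\to x_t$ for $w\in P\cap V_t$. In an augmented chain, also $c\to x_{t+1}$ for $c\in C\cap V_t$.
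3. $s_t\leftrightarrow w$ for $t\le L$ and $w\in V_\ell\setminus U$, provided that $|t-\ell|\le2$ if $w\notin C$, and $|t-\ell|\le1$ if $w\in C$.
4. An edge ↔ between any two s-vertices, of the same or different chains, whose stages differ by at most 3.

The graph G′ is G with one more edge, $u^*\leftrightarrow s_1$, in the first plain chain.

**Lemma 5:** G and G′ are MAGs.

Proof. Only x-vertices have parents, and the proper descendants of $s_t$ are $x_t,x_{t+1},\dots$. So both graphs are ancestral.

Suppose that an inducing path joins non-adjacent vertices v and v′, and let w and w′ be their neighbors on the path. Since the first edge has an arrowhead at w, the vertex w is not an ancestor of v. Hence it is an ancestor of v′. Likewise w′ is an ancestor of v and not of v′. If $v\to w$, then w′ would be an ancestor of v′. So $v\leftrightarrow w$, and similarly $v'\leftrightarrow w'$.

Now v has a proper ancestor, so $v=x_t$ and $w=s_{t+1}$ for some t. Then v′ is a later x-vertex of the same chain. By symmetry v is later than v′, a contradiction. ∴

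### b) The True Distribution

Choose a covariance matrix for V in the model of the base. For each chain choose **inputs** $I_t$, where $I_t$ is a linear combination of the parents of $x_t$ in V. We require that
$$I_1+\dots+I_L=\sum_{w\in P}b_ww\quad\text{be uncorrelated with }U.$$
Let $\Pi_U$ be projection on the span of the variables in U, and put $f_t=\Pi_U(I_1+\dots+I_t)$. Then $f_t=0$ for $t\ge L$. A vertex of $V_\ell$ is uncorrelated with $I_t$ unless $|t-\ell|\le1$, so $f_t$ involves only layers t and $t+1$.

Introduce variables $\eta_t$ of variance 1 for each chain, jointly normal with V. All their covariances with V and with each other are zero, except for the following **free covariances**:

- $\operatorname{cov}(\eta_t,w)$, when $w\in V$ is adjacent in G to both $s_t$ and $s_{t+1}$;
- the covariance of two η-variables whose stages differ by at most 2.

Let the $\varepsilon_t$ be standard normal, and independent of each other and of these variables. Fix $a\ge4$. Put $a_t=1$ for $t\le L$ and $a_t=a$ for $t>L$. With $x_0=\eta_0=\varepsilon_0=0$, define
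$$x_t=f_t+\eta_t+\varepsilon_t,\qquad s_t=\eta_t-a_t(\eta_{t-1}+\varepsilon_{t-1})-(I_t-\Pi_UI_t). \tag{3}$$
The inverse of this transformation is
$$\varepsilon_t=x_t-a_tx_{t-1}-s_t-I_t,\qquad \eta_t=x_t-f_t-\varepsilon_t. \tag{4}$$

Let Σ be the covariance matrix of all the vertices. By (4), $x_t$ is a linear function of its parents plus the error $\varepsilon_t$. The residual $I_t-\Pi_UI_t$ is uncorrelated with U, involves only layers $t-1,t,t+1$, and vanishes for $t\ge L$. It follows from (3) that the errors w, $s_t$ and $\varepsilon_t$ are correlated only along bidirected edges of G. Hence $\Sigma\in N(G)$.

### c) The Hidden Constraints

For the rest of this section assume
$$n\ge(p\kappa)^M,\qquad a^{T/2}\ge n^3. \tag{5}$$
Let $\Gamma\in N(G)$ be near. Covariances are now taken under Γ unless marked otherwise. Write the equations of a chain under Γ as
$$x_t=\alpha_tx_{t-1}+\lambda_ts_t+I_t+\varepsilon_t .$$
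The coefficients, including those in $I_t$, are regression coefficients. So they are within $O^*(n^{-1/2})$ of their values under Σ. Put $g_t=\alpha_{t+1}\cdots\alpha_L$, and define β by $\sum_{t\le L}g_tI_t=\sum_{w\in P}\beta_ww$. Then $g_t=1+O^*(n^{-1/2})$, $\beta=b+O^*(n^{-1/2})$, and
$$x_L=\sum_{t\le L}g_t(I_t+\lambda_ts_t+\varepsilon_t). \tag{6}$$

**Lemma 6:** In each chain, $|\operatorname{cov}(w,x_L)|\le n^{-3}$ for all $w\in V$. Moreover $\Gamma_{UP}\beta=\operatorname{cov}(U,x_L)$.

Proof. For $t>L$, both $s_t$ and $\varepsilon_t$ are uncorrelated with V. Hence $\operatorname{cov}(w,x_t)=\alpha_t\operatorname{cov}(w,x_{t-1})$, where $\alpha_t\ge a/2\ge\sqrt a$. The covariance of w and $x_{L+T}$ is zero under Σ, so it is at most 1 in absolute value under Γ. The first claim follows from (5). The second follows from (6), since U is uncorrelated with every $s_t$ and $\varepsilon_t$ of its chain. ∴

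### d) The Effect of the Extra Edge

A **shift** is a substitution $w'=w+y_w$, $w\in V$, whose coefficients are linear in an array z and at most $K|z|$, and which satisfies three conditions.

- (S1) $y_w=0$ for $w\in C$. Each $y_w$ is a combination of unchanged vertices in the layer of w, each of which belongs to C or to every $U_j\cap P_j$.
- (S2) The substitution maps the model of the base into itself.
- (S3) Under Σ, each $y_w$ is uncorrelated with $V\setminus C$.

We extend $w\mapsto y_w$ to a linear map $E=E(z)$ on all the variables. It is zero on the augmented chains. On a plain chain it is
$$x_t\mapsto\xi^0_t,\qquad s_t\mapsto\xi^0_t-\xi^0_{t-1}-\sum_{w\in P\cap V_t}b_wy_w .$$
Here, for $1\le t<L$, $\xi_t^0$ is the combination of U such that
$$\operatorname{cov}_\Sigma(u,\xi^0_t)=\operatorname{cov}_\Sigma(y_u,\ s_{t+1}+\dots+s_L)\qquad(u\in U),$$
and $\xi_t^0=0$ for all other t. Regard E as a matrix acting on the vector of variables, and put
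$$Dz=E\Sigma+\Sigma E^T.$$

**Lemma 7:** Let $\Gamma\in N(G)$ be near, and apply a shift with $z=O^*(n^{-1/2})$. Suppose that for each plain chain there is $\beta'=\beta+O^*(1/n)$ such that
$$\operatorname{cov}\Big(u',\sum_{w\in P}\beta'_ww'\Big)=\operatorname{cov}(u',x_L) \tag{7}$$
for all $u\in U$, except possibly for $u^*$ in the first plain chain. Then $N(G')$ contains a matrix $\Gamma+Dz+O^*(1/n)$.

Proof. We define new variables that satisfy the restrictions of G′ exactly, keeping all the errors $\varepsilon_t$.

First consider an augmented chain, which we leave unchanged. By (S1), each $I_t$ is a combination of the shifted parents of $x_t$. Also each $y_w$ lies in the span of U, so $\operatorname{cov}(w',s_t)=\operatorname{cov}(w,s_t)$.

Next consider a plain chain. For $t\le L$ and $u\in U$ put
$$I'_t=g_t^{-1}\sum_{w\in P\cap V_t}\beta'_ww',\qquad e_{ut}=g_t\operatorname{cov}(u',\,I_t-I'_t+\lambda_ts_t).$$
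By (6) and (7), $\sum_te_{ut}=0$, except possibly for $u^*$ in the first chain. If $u\in V_\ell$, then $e_{ut}=0$ unless $|t-\ell|\le1$. Indeed, $I_t-I'_t$ involves only layer t, and only the part of u′ that lies in the span of C can be correlated with $s_t$.

For $1\le t<L$ let $\xi_t$ be the combination of the shifted variables of U such that
$$g_t\operatorname{cov}(u',\xi_t)=\sum_{t'>t}e_{ut'}\qquad(u\in U).$$
Put $\xi_t=0$ for all other t. For $u\in V_\ell$, the right side has no non-zero term if $t\ge\ell+1$. If $t\le\ell-2$ it equals the full sum, which is zero because then $u\ne u^*$. By (S2), shifted variables of U in different layers are uncorrelated. So $\xi_t$ involves only layers t and $t+1$.

Leave the stages $t>L$ unchanged, and for $t\le L$ define
$$x'_t=x_t+\xi_t,\qquad s'_t=s_t+(\xi_t-\alpha_t\xi_{t-1}+I_t-I'_t)/\lambda_t .$$
Then $x'_t=\alpha_tx'_{t-1}+\lambda_ts'_t+I'_t+\varepsilon_t$.

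We now check the zero covariances of the errors. Since $g_t\alpha_t=g_{t-1}$, for $u\in U$ and $2\le t\le L$ we have
$$g_t\lambda_t\operatorname{cov}(u',s'_t)=e_{ut}+\sum_{t'>t}e_{ut'}-\sum_{t'\ge t}e_{ut'}=0 .$$
For $t=1$ the left side is $\sum_{t'}e_{ut'}$. This can be non-zero only at the extra edge of G′.

The increment $s'_t-s_t$ involves only layers $t-1,t,t+1$. So it is uncorrelated with all the ε-variables, with layers more than 2 from t, and with vertices of C in layers more than 1 from t. It is also uncorrelated with s-vertices more than 3 stages away, and with their increments. Further, for $w\in V_\ell$, $\operatorname{cov}(y_w,s_t)=0$ unless $t\le L$ and $|t-\ell|\le1$. Together with (S2), this shows that all remaining restrictions of G′ hold.

Finally we estimate the change. Coefficient by coefficient,
$$I'_t-I_t=\sum_{w\in P\cap V_t}b_wy_w+O^*(1/n).$$
By (S3), the covariance of this expression with u′ is $O^*(1/n)$. Hence $e_{ut}=\operatorname{cov}_\Sigma(y_u,s_t)+O^*(1/n)$, and so $\xi_t=\xi^0_t+O^*(1/n)$. The new variables are therefore obtained from the old by the invertible matrix $I+E+O^*(1/n)$. Their covariance matrix belongs to $N(G')$ and equals $\Gamma+Dz+O^*(1/n)$. ∴

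Note that $\xi^0_t$ also involves only layers t and $t+1$. The argument is the one given for $\xi_t$, because under Σ each $y_u$ is uncorrelated with $\sum_{t\le L}s_t=x_L-\sum_{t\le L}(I_t+\varepsilon_t)$.

## 7) Two Examples

### a) Graphs of Bounded Degree

**Theorem 2:** There is an absolute constant K such that, for every large p, there are a matrix Σ and a true nested pair $(G,G')$ on p vertices with the following properties.

- G′ is G with one extra edge, and both graphs have degree at most 31.
- The eigenvalues of Σ, and the absolute values of the parameters of all edges of G, lie in $[1/K,K]$.
- Uniformly for $p^K\le n\le2^{p/25}$, $\Pr(\operatorname{LR}\ge p/K)\to1$ as $p\to\infty$.

Proof. Take $L=\lfloor p/28\rfloor$, $T=\lfloor p/8\rfloor$, $a=4$ and $k=2(L-1)$. The base has k blocks $\{u_i,v_i,h_i,d_i,c_i\}$, indexed modulo k. Its edges are those of the cycle
$$\cdots\leftrightarrow u_i\leftrightarrow h_i\leftrightarrow v_i\leftrightarrow u_{i+1}\leftrightarrow\cdots$$
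and of the triangles $\{h_i,d_i,c_i\}$. Layer t consists of blocks t and $k+1-t$. Put $C=\{c_i\}$ and $u^*=u_1$. There is a single pair, $U_1=\{u_i,h_i,d_i\}$ and $P_1=\{v_i,h_i,d_i\}$, with i ranging over all blocks.

The construction uses at most p vertices. We add isolated standard normal variables to reach p, which does not change LR. An s-vertex has at most 16 neighbors in the base, 13 among the s-vertices and 2 among the x-vertices. The other degrees are smaller.

*The distribution.* Let the $d_i$ and the $c_i-d_i$ be independent standard normal variables, independent of the $u_i$, the $v_i$ and the $\tilde h_i=h_i-d_i$. Give $u_i$ and $v_i$ variance 5, and give $\tilde h_i$ variance 1. Along the cycle $\dots,u_i,\tilde h_i,v_i,u_{i+1},\dots$ let consecutive variables have covariance 1, and let all other pairs be uncorrelated. The matrix of this cycle has eigenvalues in $[1/3,7]$. The lower bound follows from $2|hu|\le h^2/3+3u^2$ and $2|uv|\le u^2+v^2$.

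In the plain chain let $I_t$ be the sum of $v_i-h_i+d_i$ over layer t. In the augmented chain, add the $c_i$ of layer t and subtract those of layer $t-1$. In both chains the total input is $\sum_i(v_i-\tilde h_i)$, which is uncorrelated with $U_1\cup C$.

The parameters of the base edges, and of the edges of types 1 and 2, are non-zero integers. By (3), the parameter of each edge of type 3 or 4 is an affine function of the free covariances, with integer coefficients. This function is not constant. For $s_t\leftrightarrow w$, at least one of $\operatorname{cov}(\eta_t,w)$ and $\operatorname{cov}(\eta_{t-1},w)$ is free. For s-vertices at stages $t\le t'$, use the η-variables at stages $t,t'$ if $t'-t\le2$, and at stages $t,t'-1$ otherwise.

Each free covariance occurs in a bounded number of these functions. Choose the free covariances one at a time in a small fixed interval $[-\theta,\theta]$. At each step we can ensure that every function completed at that step has absolute value at least $\theta/K$. For small θ the joint covariance matrix of V and the η-variables has eigenvalues in $[1/K,K]$. The matrices of (3) and (4) have bounded entries, and boundedly many non-zero entries in each row and column. So the eigenvalues of Σ lie in $[1/K,K]$, and (5) holds in the stated range of n.

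*The maps π and D.* We apply Lemma 4 with $q=1$. Use the shift $h'_i=h_i+z_i(c_i-d_i)$, which satisfies (S1)–(S3). Put
$$\pi_i(H)=H_{h_ic_i}-H_{h_id_i}-H_{c_id_i}+H_{d_id_i}.$$
This is the derivative at Σ of $\operatorname{cov}(h_i,c_i\mid d_i)$, and $\pi Dz=z$. Each $z_i$ affects boundedly many entries of E, with bounded coefficients, and each entry depends on boundedly many $z_i$. Hence π and D have bounded norm.

*Condition (i).* Put $m_i=\operatorname{var}(h_i\mid d_i)$. Apply Lemma 6 to the plain chain, and use row $d_i$ to eliminate $\beta_{d_i}$. Rows $h_i$ and $u_{i+1}$ become
$$m_i\beta_{h_i}+\Gamma_{h_iv_i}\beta_{v_i}=O(n^{-3}),\qquad \Gamma_{v_iu_{i+1}}\beta_{v_i}+\Gamma_{u_{i+1}h_{i+1}}\beta_{h_{i+1}}=O(n^{-3}). \tag{8}$$
Every factor on the left is $\pm1+O^*(n^{-1/2})$. Multiplying around the cycle gives
$$\prod_im_i=\big(1+O^*(n^{-3})\big)\prod_i\frac{\Gamma_{h_iv_i}\Gamma_{u_ih_i}}{\Gamma_{v_iu_{i+1}}}.$$
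The augmented chain gives the same relation with $m_i$ replaced by $\operatorname{var}(h_i\mid d_i,c_i)=m_i(1-\psi_i^2)$, where $\psi_i$ is the partial correlation of $h_i$ and $c_i$ given $d_i$. Dividing,
$$\prod_i(1-\psi_i^2)=1+O^*(n^{-3}).$$
Thus every $\psi_i$ is $O^*(n^{-3/2})$. Taylor expansion now gives $\pi(\Gamma-\Sigma)=O^*(1/n)$.

*Condition (ii).* By (S3), the shift changes the covariances within $V\setminus C$ by $O^*(1/n)$. The right sides of (7) are $O^*(n^{-3})$. Keep $\beta'_{h_1}=\beta_{h_1}$, and solve the rows of (7) in the order
$$d_1,\ h_1,\ u_2,\ d_2,\ h_2,\ \dots,\ u_k,\ d_k,\ h_k .$$
They determine $\beta'_{d_1},\beta'_{v_1},\beta'_{h_2},\dots,\beta'_{v_k}$ in turn, and row $u_1$ is not needed. By (8), passing through a block multiplies the error $\beta'_{h_i}-\beta_{h_i}$ by $1+O^*(n^{-1/2})$ and adds $O^*(1/n)$. So $\beta'=\beta+O^*(1/n)$, and Lemma 7 gives (ii).

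Since k is of order p, Lemma 4 completes the proof. ∴

### b) Graphs That Attain the Upper Bound

Put
$$\mu=\min\{1,\ \ln\kappa/\ln n\}.$$

**Theorem 3:** There are absolute constants $K_1,K_2$ such that the following hold for $n\ge p^{2M}$.

(a) For every true nested pair with condition number at most κ, there is a coupling under which, with probability $1-o(1)$,
$$\operatorname{LR}\le\chi^2_{\nu+\lfloor K_1p^2\mu\rfloor}+o(1).$$
If $n\ge\kappa^{K_1p}$, then $\operatorname{LR}=\chi^2_\nu+o(1)$ with probability $1-o(1)$.

(b) If $p,\kappa\ge K_2$ and $n\le\kappa^{p/K_2}$, there is a true nested pair on p vertices, differing by one edge and with condition number at most κ, such that
$$\Pr\big(\operatorname{LR}\ge p^2\mu/K_2\big)\ge1-e^{-p/16}-o(1).$$

Proof. (a) If $n\ge(p\kappa)^M$, use Theorem 1 and Lemma 2. Otherwise $\kappa^M>\sqrt n$, so $\mu\ge1/(2M)$. In that case it is enough that $\operatorname{LR}\le\operatorname{Dev}(G)\le\|Z\|^2+o(1)$. If $n\ge\kappa^{K_1p}$ with $K_1$ large, then $n\ge(p\kappa)^M$, and Lemma 2 gives $r=0$.

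(b) Use a base with one layer, so that $L=2$. It consists of a set C of k vertices, and vertices $h_l,u_l,v_l$ for $l=1,\dots,q$. All pairs are adjacent, except that no $u_l$ or $v_l$ is adjacent to a vertex of C. Put
$$J_l=\{h_{l-1},h_l\},\qquad U_l=\{u_l\}\cup J_l,\qquad P_l=\{v_l\}\cup J_l,\qquad u^*=u_1 .$$
Here and below, terms with index 0 are omitted.

*The distribution.* Let the vertices of C, the $h_l$, the $u_l-h_l-h_{l-1}$ and the $v_l-h_l+h_{l-1}$ be independent and standard normal. In both chains of the l-th pair take $I_1=v_l-h_l+h_{l-1}$ and $I_2=0$. Set all free covariances to zero. Then every $f_t$ vanishes. The maps (3) and (4) have norm at most $Ka$, so Σ has condition number at most $Ka^4$.

Put $\kappa'=\min\{\kappa,n^{1/(2M)}\}$, which is at least $K_2$. Choose
$$a=(\kappa')^{1/5},\qquad T=\Big\lceil\frac{6\ln n}{\ln a}\Big\rceil,\qquad q=\Big\lfloor\frac p{22+8T}\Big\rfloor,\qquad k=p-q(11+4T).$$
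There are exactly p vertices. For large $K_2$ we have $a\ge4$, the condition number is at most κ′, and (5) holds with κ′ in place of κ. Also $T\le K/\mu$ and $1/\mu\le p/K_2$. Hence $q\ge1$, $q\ge p\mu/K$ and $k\ge p/2$. It remains to verify the hypotheses of Lemma 4.

*The maps π and D.* Use the shift $h'_l=h_l+\sum_cz_{lc}c$, which satisfies (S1)–(S3). Let π read off the entries $(h_l,c)$. Then $\pi Dz=z$. The norm of π is at most 1, because the $h_l$ and the vertices of C are orthonormal under Σ.

Under Σ, the set C is independent of all other vertices, so $\xi^0_t=0$. Express E in terms of the independent standard normal variables that generate Σ. By (4), it changes only the generators attached to $h_l,u_l,v_l$, and the variables $\varepsilon_1,\eta_1$ of the chains. A generator with index l changes by a bounded combination of $y_{h_l}$ and $y_{h_{l-1}}$. In these coordinates E therefore has Frobenius norm at most $K|z|$. Thus $\|Dz\|\le K|z|$, with K independent of a.

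*Condition (i).* Fix l, and write $u,v,J$ for $u_l,v_l,J_l$. For a symmetric matrix $Q=O^*(n^{-1/2})$ indexed by J, put
$$\phi(Q)=\Gamma_{uv}-\Gamma_{uJ}(\Gamma_{JJ}+Q)^{-1}\Gamma_{Jv}.$$
We have $\Sigma_{JJ}=I$, $\Sigma_{uJ}=(1,1)$ and $\Sigma_{vJ}=(-1,1)$. The off-diagonal terms therefore cancel to first order, and
$$\phi(Q)-\phi(0)=Q_{ll}-Q_{l-1,l-1}+O^*(n^{-1/2})\max_{i,j}|Q_{ij}|. \tag{9}$$

Apply Lemma 6 to the plain chain and eliminate $\beta_J$. Since $\beta_v$ is close to 1, this gives
$$\phi(0)=\operatorname{cov}(u,v\mid J)=O^*(n^{-3}).$$
Similarly, the augmented chain gives $\operatorname{cov}(u,v\mid J,C)=O^*(n^{-3})$. Since u and v are uncorrelated with C, this last covariance equals $\phi(-Q)$ for the positive semidefinite matrix $Q=\Gamma_{JC}\Gamma_{CC}^{-1}\Gamma_{CJ}$. By (9),
$$Q_{ll}\le\big(1+O^*(n^{-1/2})\big)Q_{l-1,l-1}+O^*(n^{-3}).$$
The entry $Q_{ll}$ is the same for pairs l and $l+1$, and the first term is absent for $l=1$. By induction $Q_{ll}=O^*(n^{-3})$ for all l. Hence $\pi(\Gamma-\Sigma)=O^*(n^{-3/2})$.

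*Condition (ii).* Given z with rows of length ρ, rescale row l to a length $\rho_l\in[\rho/2,2\rho]$, with $\rho_1=\rho$. The shift leaves $\Gamma_{uv}$, $\Gamma_{uJ}$ and $\Gamma_{Jv}$ unchanged. It adds to $\Gamma_{JJ}$ a matrix $Q'=O(\rho^2)$. By the bound just proved, $Q'_{ll}=\rho_l^2(1+O^*(n^{-1/2}))$.

In the l-th plain chain keep $\beta'_v=\beta_v$, and solve the rows J of (7) for $\beta'_J$. Then $\beta'=\beta+O^*(1/n)$. For $l=1$ nothing more is required. For $l\ge2$, the difference between the two sides of row u is
$$\beta_v\phi(Q')+O^*(n^{-3})=\beta_v\big(\rho_l^2-\rho_{l-1}^2+O^*(n^{-1/2})\rho^2\big).$$
This difference is continuous in $\rho_l$, and does not depend on later rows of z. By the intermediate value theorem it vanishes at some $\rho_l=\rho_{l-1}+O^*(n^{-1/2})\rho$. Choose $\rho_2,\dots,\rho_q$ successively in this way. They all remain in $[\rho/2,2\rho]$, and the rescaling changes z by $O^*(1/n)$. Lemma 7 gives (ii), and Lemma 4 completes the proof. ∴

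## 8) Testing and Scoring Linear MAGs

Consider all true nested pairs on p vertices with condition number at most κ. Let $n_\chi(p,\kappa)$ be the least sample size from which onward, for every such pair, the χ² test of nominal level 0.05 rejects G with probability at most 0.1. Let $n_{\rm BIC}(p,\kappa)$ be the least sample size from which onward, for every such pair, BIC prefers G with probability at least 0.9.

**Theorem 4:** For all p and κ exceeding an absolute constant,
$$\ln n_\chi(p,\kappa)=\Theta(p\ln\kappa),\qquad \ln n_{\rm BIC}(p,\kappa)=\Theta\big(p\min\{p,\sqrt{\ln\kappa}\}\big),$$
with absolute implied constants.

Proof. The upper bound on $n_\chi$ is the last assertion of Theorem 3(a). For the lower bound, apply Theorem 3(b) with $n=\lfloor\kappa^{p/K_2}\rfloor$. Then $\mu\ge K_2/p$, so $\operatorname{LR}\ge p$ with probability close to 1.

For BIC, write $\ln n=\theta\,p\min\{p,\sqrt{\ln\kappa}\}$. If $\theta\ge1$, then $p^2\mu\le(\ln n)/\theta$. By Theorem 3(a) and Markov's inequality,
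$$\Pr(\operatorname{LR}\ge\nu\ln n)\le\frac{1+K_1(\ln n)/\theta}{\ln n-1}+o(1).$$
This is less than 0.1 whenever θ exceeds a large constant.

If $\theta\le1$, then $p^2\mu\ge(\ln n)/\theta$. Choose n so that θ lies between $1/(4K_2)$ and $1/(2K_2)$. For large p this n is in the range of Theorem 3(b). So $\operatorname{LR}\ge2\ln n$ with probability close to 1, for a pair with $\nu=1$. ∴

The same bounds show how the penalty must be changed.

**Theorem 5:** Replace the BIC penalty $\ln n$ per parameter by
$$\ln n+2K_1p^2\mu .$$
For $n\ge p^{2M}$, the resulting score prefers G with probability $1-o(1)$, uniformly over true nested pairs with condition number at most κ. In the range of Theorem 3(b), no penalty smaller than $p^2\mu/K_2$ per parameter has this property.

Proof. Put $m=K_1p^2\mu$. By Theorem 3(a) and Chebyshev's inequality, the probability that $\operatorname{LR}\ge\nu(\ln n+2m)$ is at most
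$$\frac{2(\nu+m)}{(\nu(\ln n-2)+m)^2}+o(1)=o(1).$$
The second assertion is Theorem 3(b). ∴

For fixed p and κ the added term tends to zero, so the corrected score agrees with BIC in the classical limit. It tends to zero only at the rate $1/\ln n$, which is why the required sample sizes are exponential. By Theorem 2, even graphs of bounded degree need a penalty at least of order p per edge at polynomial sample sizes. The extra penalty of order $\ln p$ in the extended BIC is therefore not enough for MAGs.

These are worst-case results. Our distributions rely on cancellation between paths and are not strongly faithful, and we make no claim about randomly chosen parameters. For a particular pair of graphs, Theorem 1 gives a sufficient condition for the classical approximation to hold at polynomial sample size: neither matrix $I-B$ has a singular value below $n^{-1/10}$.

Finally, the difficulty lies in the likelihood ratio and not in the hypothesis being tested. In both examples, $N(G)$ is the part of $N(G')$ on which $u^*$ and $s_1$ are uncorrelated. The ordinary t-test of that correlation, which is the kind of test used by the FCI algorithm, has exact level at all the sample sizes at which the deviance test and BIC fail.

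## 9) References

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc., 6, 170-176.

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. Econometrica, 84, 1249-1264.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M.Z. (2016). Testing for high-dimensional geometry in random graphs. Random Structures and Algorithms, 49, 503-532.

Drton, M. (2009). Likelihood ratio tests and singularities. Annals of Statistics, 37, 979-1012.

Drton, M. and Sullivant, S. (2007). Algebraic statistical models. Statistica Sinica, 17, 1273-1297.

Evans, R.J. (2020). Model selection and local geometry. Annals of Statistics, 48. arXiv:1801.08364.

Foygel, R. and Drton, M. (2010). Extended Bayesian information criteria for Gaussian graphical models. Advances in Neural Information Processing Systems, 23. arXiv:1011.6640.

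Haughton, D. (1988). On the choice of a model to fit data from an exponential family. Annals of Statistics, 16, 342-355.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. Biometrika, 108. arXiv:2008.05974.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. Journal of Theoretical Probability, 28, 804-847.

Richardson, T. and Spirtes, P. (1999). Parameterizing and scoring mixed ancestral graphs. Technical Report CMU-PHIL-102, Carnegie Mellon University.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. Annals of Statistics, 30, 962-1030.

Sankararaman, K.A., Louis, A. and Goyal, N. (2019). Stability of linear structural equation models of causal inference. Proc. Conference on Uncertainty in AI. arXiv:1905.06836.

Schulman, L.J. and Srivastava, P. (2016). Stability of causal inference. Proc. Conference on Uncertainty in AI.
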